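# Optimal Stability–Plasticity Trade-offs via Multiscale Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model must follow its environment, yet every rewritten coefficient has to be inspected and managed. Transfer Lasso was designed to make such updates sparse. We determine how sparse they can be. Suppose that the true regression coefficients undergo $K$ changes over $T$ rounds and that the learner may make $mK$ coefficient edits. On the hardest design, the minimax prediction risk is a staircase in $m$: for $2J-1<m<2J+1$, it exceeds the unconstrained risk by the factor $T^{1/J}$, up to a logarithm that disappears in high dimensions. Moreover, order $\log N$ edits per change are necessary and sufficient to attain the unconstrained rate, where $N\le T$ is the turnover time of the model. The upper bounds need no eigenvalue, beta-min, or spacing condition. The logarithmic budget also suffices for random features from an unknown distribution.

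## 1 Introduction

Learning under concept drift faces two demands. The model should be *plastic*, so that it predicts well after the environment changes. It should also be *stable*, so that those who operate it handle only a few changes.

Takada and Fujisawa [1] made stability concrete as sparsity of the updates. Their Transfer Lasso penalizes the $\ell_1$ distance to the previous estimate, and their experiments apply it repeatedly along a stream. Their theory covers a single update. It does not say how many coefficients are edited along the stream, or how many must be.

Correlated features make this question difficult. Sparse vectors with almost equal predictions can have disjoint supports, so refitting after one true change may rewrite the whole model. Patching the previous model needs fewer edits, but the errors of the patches accumulate.

This paper characterizes the trade-off. Let $m$ be the number of edits allowed per true coefficient change.

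First, we find the exact exponent for every fixed $m$ other than an odd integer (Theorem 4). Up to a logarithm, the budget multiplies the minimax risk by the following factor.

| Budget | $m<1$ | $1<m<3$ | $3<m<5$ | $2J-1<m<2J+1$ |
|---|---|---|---|---|
| Factor | $\infty$ | $T$ | $T^{1/2}$ | $T^{1/J}$ |

Second, we find the budget at which the conflict disappears (Theorem 5). Suppose that the truth is $s$-sparse and has $k$ changes per round on average, and let $N=s/k$. For large $m$ the factor is $N^{\Theta(1/m)}$, however long the stream is. Hence stability costs only a constant factor exactly when $m$ is at least of order $\log N$.

Third, both upper bounds come from reductions that turn any accurate predictor into one with sparse updates, on every design (Theorems 1 and 2). The second reduction extends to one fresh observation per round from an unknown distribution (Theorem 6).

Section 2 describes the two reductions and earlier work. Section 3 states the results, and Section 4 concludes. The appendices contain further properties and all proofs.

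## 2 Methods

### 2.1 Edits and Pilot Predictions

In round $t=1,\dots,T$, the learner observes
$$y_t=X\beta_t^*+\varepsilon_t\in\mathbb R^n$$
and then publishes $\hat\beta_t\in\mathbb R^p$. The design $X$ is known and is the same in every round. It is otherwise arbitrary. Every parameter path $b=(b_t)$ starts at $b_0=0$. A nonzero source estimate can be subtracted from all parameters, in which case sparsity refers to deviations from it.

Both methods take as input a *pilot* $z_t\in\mathbb R^n$, which is any estimate of $X\beta_t^*$ available in round $t$. We put $z_0=0$. Let $\|\cdot\|$ be the Euclidean norm, and let $\rho$ be $\|\cdot\|_0$ or $\|\cdot\|_1$. The loss, movement, and size of a path are
$$\mathcal L(b)=\sum_{t=1}^T\|z_t-Xb_t\|^2,\qquad \mathcal M(b)=\sum_{t=1}^T\rho(b_t-b_{t-1}),\qquad \mathcal S(b)=\sum_{t=1}^T\rho(b_t).$$
For $\rho=\|\cdot\|_0$, the movement is the number of *edits*.

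### 2.2 Tree Transfer

Fix $\lambda>0$ and an integer $J\ge1$, and let $L=\lceil T^{1/J}\rceil$. Draw $U$ uniformly from $\{1,\dots,L^{J-1}\}$, independently of the pilot. Define nested grids
$$G_j=\{0\}\cup\{1\le t\le T:\ t\equiv U \bmod L^j\}\quad(0\le j<J),\qquad G_J=\{0\}.$$
Round $t$ has *level* $j$ if $t\in G_j\setminus G_{j+1}$. Its *anchor* $a$ and *origin* $o$ are the last points before $t$ in $G_j$ and $G_{j+1}$, respectively. With the past residuals $r_u=z_u-X\hat\beta_u$, we publish
$$\hat\beta_t\in\operatorname*{argmin}_{\beta}\Big\{2L^j\big\|z_t-\tfrac12(r_a+r_o)-X\beta\big\|^2+\lambda\,\rho(\beta-\hat\beta_a)\Big\}.\tag{1}$$

For $\rho=\|\cdot\|_1$, this is the update of [1] with only the transfer penalty and with two modifications. The anchor need not be the previous round, so many small patches are periodically replaced by one more accurate patch. In addition, the response is corrected by past residuals. The correction makes the errors of successive patches add in squares, which yields the exact exponent.

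### 2.3 Wavelet Transfer

The bound for Tree Transfer loses powers of $J$, which matters when $J$ is logarithmic. The second method avoids this loss by making different levels almost orthogonal.

Fix $\lambda>0$, $N\ge1$, and a power of two $L\ge2$. Let $H$ be the largest power of two not exceeding $N$. Put $h_j=\min\{L^j,H\}$ and $D=\lceil\log_LH\rceil$. Let $\bar z_{ji}$ be the mean of $z$ on the block $I_{ji}=((i-1)h_j,ih_j]$, where $z_t=0$ for $t\le0$. Define $A_0z=z$ and
$$(A_jz)_t=2\bar z_{j,i-1}-\bar z_{j,i-2}\qquad(t\in I_{ji},\ j\ge1).$$
After a jump in $z$, the sequence $A_jz$ first lags and then overshoots, so that its errors sum to zero.

For $i\ge1$, define coefficients $d_{ji}$ and scalar sequences $\psi_{ji}$ by
$$\begin{aligned}d_{ji}(z)&=\bar z_{ji}-\bar z_{j,i-1},&\psi_{ji}&=(A_j-A_{j+1})\mathbf 1_{((i-1)h_j,\infty)}\qquad(0\le j<D),\\ d_{Di}(z)&=\bar z_{Di},&\psi_{Di}&=A_D\mathbf 1_{I_{Di}}.\end{aligned}$$
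When the block $I_{ji}$ ends, we solve
$$\hat v_{ji}\in\operatorname*{argmin}_v\big\{h_j\|d_{ji}(z)-Xv\|^2+\tau_j\rho(v)\big\},\qquad\tau_j=\lambda\Big(\frac1{D+1}+\frac{h_{j+1}}N\Big).\tag{2}$$
We publish $\hat\beta_t=\sum_{j,i}\psi_{ji}(t)\hat v_{ji}$. This uses no future data, because $\psi_{ji}(t)=0$ for $t<ih_j$. Sums over $(j,i)$ always range over $0\le j\le D$ and $1\le i\le T/h_j$, so at most $2T$ problems are solved.

### 2.4 Related Work

Our problem touches transfer learning, tracking, and learning with limited switching.

Sparse transfer is studied in [1–4]. In particular, [1] characterizes when one update leaves the estimate unchanged, and [2] studies asymptotically when the active coefficients are inherited. These results do not count edits along a stream.

Tracking without an edit budget is classical [5]. For a piecewise constant mean, Gafni, Iyengar and Zeevi [6] obtain upper and lower bounds of orders $K\log T$ and $K\log(T/K)$, using a running average that is updated in every round. Zhan and Vaswani [7] control support errors over time under restricted isometry and assumptions on how coefficients evolve. Wavelet shrinkage is due to Donoho and Johnstone [8], and wavelets are used for online prediction in [9, 10].

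Switching budgets usually charge one unit for replacing the whole decision [11]. Geometric grids and the exponent $1/J$ appear in batched bandits [12], and staircase phase transitions appear in bandits with switching constraints [13]. Our lower bounds use the same geometric phases. Here the target moves and every coordinate is charged, so one switch can cost as much as the whole model. The schedule in (1) follows the logarithmic method for dynamic data structures [14]. To our knowledge, the minimax trade-off between coordinate edits and risk has not been determined before.

Least squares with an $\ell_1$ movement cost is studied in [15], given predictions of future responses. General competitive ratios for convex losses with a norm movement cost are polynomial in the dimension [16] or the condition number [17], and they do not cover $\ell_0$ movement.

## 3 Theoretical Properties

We first bound the error and movement of the two methods for an arbitrary pilot. We then derive the minimax trade-off and treat random designs. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

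### 3.1 Error and Movement

The first two theorems make no statistical assumption.

**Theorem 1 (Tree Transfer).** *Fix any design, pilot, and path $b$, and put $Q=\mathcal M(b)+16\mathcal L(b)/\lambda$. In expectation over $U$, the estimates (1) satisfy*
$$\mathrm E\,\mathcal M(\hat\beta)\le(2J-1)Q,\qquad \mathrm E\sum_t\|X(\hat\beta_t-b_t)\|^2\le J^2\lceil T^{1/J}\rceil\lambda Q.$$

The factor $2J-1$ arises because patches are inserted at $J$ levels and withdrawn at all but the last.

**Theorem 2 (Wavelet Transfer).** *Fix any design, pilot, and path $b$, and put $\Gamma(b)=\mathcal L(b)+\lambda\big(\mathcal M(b)+\mathcal S(b)/N\big)$. Wavelet Transfer satisfies*
$$\mathcal L(\hat\beta)\le CL^2\,\Gamma(b),\qquad\lambda\mathcal M(\hat\beta)\le C\Big(1+\frac{\log N}{\log L}\Big)\Gamma(b),\qquad\frac{\lambda\mathcal S(\hat\beta)}N\le C\,\Gamma(b).$$

This controls both kinds of sparsity sought in [1], that of the estimates and that of their changes. For $L=2$, only the movement pays a logarithm.

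### 3.2 Minimax Risk under an Edit Budget

In the rest of Section 3, $\rho=\|\cdot\|_0$.

**Assumption 1 (Gaussian Noise).** The vectors $\varepsilon_t$ are independent and $\mathcal N(0,\sigma^2I)$.

The upper bounds use only the corresponding sub-Gaussian bound on the moment generating function.

**Definition 1 (Sparse Drift).** For integers $1\le s\le p$ and $s\le K\le sT$, let $\Theta(K,s)$ consist of the paths with $\mathcal M(b)\le K$ and $\max_t\|b_t\|_0\le s$. Put
$$N=sT/K,\qquad\Lambda=\log(epT/K).$$

Thus $N$ is the average time in which $s$ changes occur. The sizes and spacings of the changes are unrestricted. For $s=K$, the sparsity constraint is redundant and $N=T$.

**Definition 2 (Budgeted Minimax Risk).** A possibly randomized learner has *budget $m$* if $\mathrm E\,\mathcal M(\hat\beta)\le mK$ for every $\beta^*\in\Theta(K,s)$. Define
$$\mathcal R(m)=\sup_{n,X}\ \inf_{\text{budget }m}\ \sup_{\beta^*\in\Theta(K,s)}\mathrm E\sum_{t=1}^T\|X(\hat\beta_t-\beta_t^*)\|^2.$$

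An exponentially weighted mixture provides the pilot.

**Lemma 3 (Pilot).** *Under Assumption 1, every design admits a pilot with $\mathrm E\,\mathcal L(\beta^*)\le80\sigma^2K\Lambda$ for all $\beta^*\in\Theta(K,s)$.*

The next two theorems are our main results.

**Theorem 4 (Staircase Law).** *Suppose that Assumption 1 holds and $s=K$. Let $2J-1<m<2J+1$ for an integer $J\ge1$. There are constants $c_m,C_m>0$, depending only on $m$, such that for $p\ge C_mK$,*
$$c_m\,\sigma^2K\,T^{1/J}\log\frac{ep}K\ \le\ \mathcal R(m)\ \le\ C_m\,\sigma^2K\,T^{1/J}\log\frac{epT}K.$$
*For $m<1$, we have $\mathcal R(m)=\infty$.*

The two sides match up to constants when $p/K$ is at least a fixed positive power of $T$. Raising the budget from $1.01$ to $2.99$ does not improve the exponent, whereas raising it to $3.01$ replaces $T$ by $\sqrt T$. The steps have width two because, among nearly collinear features, a refinement must remove one feature and insert another.

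**Theorem 5 (Logarithmic Threshold).** *Under Assumption 1, there is an absolute constant $m_0$ such that, for all $p,T,K,s$ and all $m\in[m_0,\infty]$,*
$$c\,\sigma^2K\Lambda\,N^{c/m}\ \le\ \mathcal R(m)\ \le\ C\,\sigma^2K\Lambda\,N^{C/m}.$$
*The lower bound holds for all $m\ge1$. The learner attaining the upper bound also satisfies $\mathrm E\,\mathcal S(\hat\beta)\le CsT$.*

The unconstrained rate is therefore $\sigma^2K\Lambda$, and a budget of order $\log(2N)$ is necessary and sufficient to attain it. This budget does not depend on $p$. For fixed $s$ and drift rate $K/T$, it does not depend on $T$ either. The published model has $O(s)$ nonzero coefficients on average.

### 3.3 Unknown Random Design

Now let each round bring one fresh observation.

**Assumption 2 (Random Design).** The pairs $(x_t,y_t)\in[-1,1]^p\times[-1,1]$ are independent. The $x_t$ share an unknown distribution $P$, and $\mathrm E[y_t\mid x_t]=x_t^\top\beta_t^*$. Moreover, $\beta^*\in\Theta(K,s)$ and $\|\beta_t^*\|_\infty\le R$ for a known $R\ge1$.

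Write $[u]$ for $u$ clipped to $[-1,1]$.

**Theorem 6 (Random Design).** *Suppose that Assumption 2 holds and that $\lceil N\rceil$ independent unlabeled draws from $P$ are available in advance. There is a learner, with $\hat\beta_t$ chosen before $(x_t,y_t)$ is seen, such that*
$$\mathrm E\sum_t\big([x_t^\top\hat\beta_t]-x_t^\top\beta_t^*\big)^2\le CK\log(2pTR),$$
$$\mathrm E\,\mathcal M(\hat\beta)\le CK\log(2N),\qquad\mathrm E\,\mathcal S(\hat\beta)\le CsT.$$

The unlabeled sample can be far smaller than $p$, and the covariance can be singular. Some stationarity of the features is necessary, as Proposition 7 shows.

## 4 Conclusion

We determined the statistical price of sparse updates under concept drift. A fixed budget costs a power of the horizon whose exponent drops at the odd integers, and a logarithmic budget costs only a constant.

The results on edit counts are information-theoretic: the $\ell_0$ steps are best-subset problems, and the pilots are large mixtures. The tuning uses $K$, $s$, and $\sigma$, and edits are counted in total over the stream. Odd integer budgets, and the logarithm in Theorem 4 for small $p/K$, remain open.

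## A Additional Theoretical Properties

### A.1 Changing Designs

If the design may change arbitrarily, a logarithmic budget does not even give finite risk.

**Proposition 7 (Changing Designs).** *Let $p=s=K=T$. There are designs $X_1,\dots,X_T$ with the following property in the model $y_t=X_t\beta_t^*+\varepsilon_t$. Every learner whose risk $\mathrm E\sum_t\|X_t(\hat\beta_t-\beta_t^*)\|^2$ is bounded over $\Theta(K,s)$ needs budget at least $(T+1)/2$.*

### A.2 The Cumulative Transfer Lasso Objective

Let $z_t=y_t$ be arbitrary responses. Summing the objective of [1] over the rounds gives, up to normalization,
$$\mathcal C(b)=\mathcal L(b)+\lambda\big(\alpha\mathcal S(b)+(1-\alpha)\mathcal M(b)\big),\qquad0\le\alpha\le1.$$
The *competitive ratio* of a learner is the supremum of $\mathrm E\,\mathcal C(\hat\beta)/\inf_b\mathcal C(b)$ over all dimensions, designs, and responses.

**Corollary 8 (Competitive Ratio).** *Let $N=\min\{T,1/\alpha\}\ge16$. For either choice of $\rho$, the optimal competitive ratio is of order $\log N/\log\log N$, and Wavelet Transfer attains it. For $\rho=\|\cdot\|_1$, Transfer Lasso anchored at the previous round has ratio at least $c\sqrt N$ under any fixed tuning.*

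For $\rho=\|\cdot\|_1$, every step (2) is an ordinary Lasso, so the method runs in polynomial time on every design.

## B Proofs

### B.1 Proof of Theorem 1

Put $\xi_t=z_t-Xb_t$ and $e_t=X(\hat\beta_t-b_t)$. Then $r_t=\xi_t-e_t$ and $\xi_0=e_0=0$.

**One step.** Let $t$ have level $j$, anchor $a$, and origin $o$. Put
$$v_t=\hat\beta_t-\hat\beta_a,\qquad f=e_t-e_o,\qquad f'=e_a-e_o,\qquad g=\xi_t-\tfrac12(\xi_a+\xi_o).$$
The vector inside the norm in (1) equals $g-f+f'/2$ at $\beta=\hat\beta_t$. It equals $g-f'/2$ at $\beta=\hat\beta_a+b_t-b_a$. Expanding the squares gives
$$2\|g-f+f'/2\|^2-2\|g-f'/2\|^2=\|f\|^2-\|f'\|^2+\|f-f'-2g\|^2-4\|g\|^2.$$
Optimality of $\hat\beta_t$ therefore yields
$$L^j\|e_t-e_o\|^2+\lambda\rho(v_t)\le L^j\|e_a-e_o\|^2+c_t,\tag{3}$$
where $c_t=L^j\|2\xi_t-\xi_a-\xi_o\|^2+\lambda\rho(b_t-b_a)$.

**One level.** Call the level-$j$ rounds with origin $o$ a *chain*, and let $W_{jo}$ be the sum of their $c_t$. The first round of a chain has anchor $o$, and each later round is anchored at its predecessor in the chain. Telescoping (3) gives
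$$L^j\|e_t-e_o\|^2\le W_{jo}\ \text{ for each $t$ in the chain},\qquad\lambda\sum_{t\in\text{chain}}\rho(v_t)\le W_{jo}.\tag{4}$$

Let $W_j=\sum_oW_{jo}$. At level $j$, the intervals $(a,t]$ are disjoint. Each point of $G_j$ occurs at most once as $t$ and once as $a$, and each point of $G_{j+1}$ occurs at most $L$ times as $o$. Since $\|2\xi_t-\xi_a-\xi_o\|^2\le8\|\xi_t\|^2+4\|\xi_a\|^2+4\|\xi_o\|^2$,
$$W_j\le12L^j\sum_{t\in G_j}\|\xi_t\|^2+4L^{j+1}\sum_{t\in G_{j+1}}\|\xi_t\|^2+\lambda\mathcal M(b).$$
A round $t\ge1$ belongs to $G_j$ with probability at most $L^{-j}$. Hence $\mathrm E\,W_j\le\lambda Q$.

**All levels.** Let $t_j$ be the last point of $G_j$ not exceeding $t$, so that $t_0=t$ and $t_J=0$. Then
$$\hat\beta_t=\sum_{j<J}\ \sum_{u\in G_j\cap(t_{j+1},t_j]}v_u.$$
A level-$j$ patch $v_u$ enters this sum at time $u$ and leaves at the next point of $G_{j+1}$. For $j=J-1$ it never leaves. By (4),
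$$\lambda\mathcal M(\hat\beta)\le2\sum_{j<J-1}W_j+W_{J-1},$$
which proves the first claim.

If $t_j\ne t_{j+1}$, then $t_j$ has level $j$ and origin $t_{j+1}$. By Cauchy–Schwarz and (4),
$$\|e_t\|^2\le J\sum_{j<J}\|e_{t_j}-e_{t_{j+1}}\|^2\le J\sum_{j<J}L^{-j}W_{j,t_{j+1}}.$$
Each point of $G_{j+1}$ equals $t_{j+1}$ for at most $L^{j+1}$ rounds $t\ge1$. Thus $\sum_t\|e_t\|^2\le JL\sum_jW_j$, which proves the second claim. ∎

### B.2 Proof of Theorem 2

We use an almost-orthogonality estimate of a standard type.

**Lemma 9.** *Consider finitely many real sequences $f$ on $\mathbb Z$, each with sum zero and total variation at most $6$. Suppose that each $f$ has a scale $h(f)\in\{1,2,4,\dots\}$ and vanishes outside an interval $I_f$ of at most $3h(f)$ integers. Suppose also that every integer lies in at most $\kappa$ intervals of any one scale. Then, for all vectors $c_f$ and $\xi_t$,*
$$\sum_t\Big\|\sum_ff(t)c_f\Big\|^2\le C\kappa\sum_fh(f)\|c_f\|^2,\qquad\sum_f\frac1{h(f)}\Big\|\sum_tf(t)\xi_t\Big\|^2\le C\kappa\sum_t\|\xi_t\|^2.$$

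*Proof.* We have $|f|\le3$ and $\sum_t|f(t)|\le9h(f)$. The running sum $F$ of $f$ vanishes outside $I_f$ and satisfies $|F|\le9h(f)$.

Let $f$ range over scale $h$ and $f'$ over scale $h'\ge h$. For fixed $f$, we have $\sum_{f'}|\langle f,f'\rangle|\le27\kappa h$. For fixed $f'$, summation by parts gives
$$\sum_f|\langle f,f'\rangle|\le\sum_t|f'(t+1)-f'(t)|\sum_f|F(t)|\le54\kappa h.$$
By the Schur test, the matrix $\big(\langle f,f'\rangle/\sqrt{hh'}\big)$ has operator norm at most $54\kappa\sqrt{h/h'}$. These norms decay geometrically in the distance between scales. The full normalized Gram matrix therefore has norm at most $C\kappa$. This is the first inequality, and the second is its adjoint. ∎

**The sequences $\psi_{ji}$.** Let $u=\mathbf 1_{(a,\infty)}$ for an integer $a\ge0$, and let $j\ge1$. Let $\theta\in(0,1]$ be the mean of $u$ on the level-$j$ block containing $a+1$. Then $A_ju$ is $0$ through that block, $2\theta$ on the next, $2-\theta$ on the one after, and $1$ thereafter.

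Thus $A_ju$ has at most three jumps, of total size $2\theta+|2-3\theta|+1-\theta\le3$. The difference $A_ju-u$ vanishes outside $(a,a+3h_j]$, and its sum is
$$h_j\big(-\theta+(2\theta-1)+(1-\theta)\big)=0.$$
The jump, support, and zero-sum properties are trivial for $j=0$. At the top level, $\psi_{Di}=2\cdot\mathbf 1_{I_{D,i+1}}-\mathbf 1_{I_{D,i+2}}$ if $D\ge1$, and $\psi_{Di}=\mathbf 1_{\{i\}}$ if $D=0$. Consequently:

- $\psi_{ji}$ vanishes before time $ih_j$ and outside $((i-1)h_j,\,(i-1)h_j+3h_{j+1}]$.
- It has at most six jumps, of total size at most $6$, and $|\psi_{ji}|\le3$.
- Its sum over all integers is zero if $j<D$.

**Reconstruction.** Since $h_j$ divides $h_{j+1}$, both $A_j$ and $A_{j+1}$ depend on $z$ only through its level-$j$ means. For $j<D$, we may thus replace $z$ in $(A_j-A_{j+1})z$ by $\sum_id_{ji}(z)\mathbf 1_{((i-1)h_j,\infty)}$. The identity $z=\sum_{j<D}(A_j-A_{j+1})z+A_Dz$ then becomes
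$$z_t=\sum_{j,i}\psi_{ji}(t)\,d_{ji}(z)\qquad(1\le t\le T).\tag{5}$$

For $j<D$, apply Lemma 9 to the $\psi_{ji}$, with scale $h_{j+1}\le Lh_j$ and $\kappa=3L$. Apply it also to $\mathbf 1_{I_{ji}}-\mathbf 1_{I_{j,i-1}}$, with scale $h_j$ and $\kappa=2$. The single level $D$ is handled by Cauchy–Schwarz. For all vectors $c_{ji}$ and $\xi_t$, we obtain
$$\sum_t\Big\|\sum_{j,i}\psi_{ji}(t)c_{ji}\Big\|^2\le CL^2\sum_{j,i}h_j\|c_{ji}\|^2,\qquad\sum_{j,i}h_j\|d_{ji}(\xi)\|^2\le C\sum_{t=1}^T\|\xi_t\|^2.\tag{6}$$

**The comparator.** For $j<D$, the vector $d_{ji}(b)$ combines the increments of $b$ in $I_{j,i-1}\cup I_{ji}$ with weights in $[0,1]$. Hence $\sum_i\rho(d_{ji}(b))\le2\mathcal M(b)$.

For any $t\in I_{Di}$, the vector $d_{Di}(b)-b_t$ combines the increments in $I_{Di}$ with weights in $[-1,1]$. Choosing $t$ to minimize $\rho(b_t)$ gives $\sum_i\rho(d_{Di}(b))\le\mathcal M(b)+\mathcal S(b)/H$.

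We have $H\ge N/2$ and $\sum_j\tau_j\le4\lambda$. Together with (6) for $\xi=z-Xb$, this yields
$$\sum_{j,i}\big\{h_j\|d_{ji}(z)-Xd_{ji}(b)\|^2+\tau_j\rho(d_{ji}(b))\big\}\le C\,\Gamma(b).\tag{7}$$

**The estimate.** Let $W$ be the sum of the minimum values in (2). By (7), $W\le C\Gamma(b)$. By (5) and (6), $\mathcal L(\hat\beta)\le CL^2W$. The listed properties of $\psi_{ji}$ give
$$\lambda\mathcal M(\hat\beta)\le6\lambda\sum_{j,i}\rho(\hat v_{ji})\le6(D+1)W,\qquad\frac{\lambda\mathcal S(\hat\beta)}N\le\frac{9\lambda}N\sum_{j,i}h_{j+1}\rho(\hat v_{ji})\le9W.\tag{8}$$
Since $D\le1+\log N/\log L$, the theorem follows. ∎

### B.3 Proof of Lemma 3

We use a sequential form of the exponential inequality of Zhang [18], with a flat prior on the sizes of the changes. Rescale so that $\sigma=1$, and write $\mu_t=X\beta_t^*$.

**The pilot.** Give a pattern $(S_1,\dots,S_T)$ of subsets of $\{1,\dots,p\}$ with total cardinality $k$ the probability $w=\big[(pT+1)\binom{pT}k\big]^{-1}$. Given the pattern, let $u_t$ range over the span $V_t$ of the columns in $S_t$. Equip $V_t$ with Lebesgue measure times $(16\pi)^{-\dim V_t/2}$, or with unit mass if $V_t=\{0\}$. Under this measure,
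$$\int_{V_t}e^{-\|u-x\|^2/16}\,du\le1\qquad\text{for every }x\in\mathbb R^n.\tag{9}$$

Let $\Pi_t$ be the measure on $(S_i,u_i)_{i\le t}$ formed from the marginal of $w$ and these first $t$ measures. Put $\nu_t=u_1+\dots+u_t$ and
$$\ell_t=\|y_t-\nu_t\|^2-\|\varepsilon_t\|^2,\qquad Z_t=\int e^{-\sum_{i\le t}\ell_i/4}\,d\Pi_t,\qquad Z_0=1.$$
Let $\pi_t$ be the probability measure with density $Z_t^{-1}e^{-\sum_{i\le t}\ell_i/4}$ with respect to $\Pi_t$. The terms $\|\varepsilon_i\|^2$ cancel, so $\pi_t$ depends only on $y_1,\dots,y_t$. The pilot is $z_t=\int\nu_t\,d\pi_t$.

**Reduction to $Z_T$.** Put $\Delta_t=\|\nu_t-\mu_t\|^2$. For fixed $\nu_t$, we have $\ell_t=\Delta_t-2\langle\varepsilon_t,\nu_t-\mu_t\rangle$, so $\mathrm E\,e^{-\ell_t/4}\le e^{-\Delta_t/8}$. Define
$$F_t=\frac{Z_t}{Z_{t-1}}\int e^{\Delta_t/16}\,d\pi_t.$$
This is the integral of $e^{-\ell_t/4+\Delta_t/16}$ over $u_t$, averaged over $S_t$ given the earlier pattern and over $\pi_{t-1}$. By Fubini and (9), $\mathrm E[F_t\mid y_1,\dots,y_{t-1}]\le1$, and hence $\mathrm E\prod_tF_t\le1$. Jensen's inequality gives
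$$\frac1{16}\sum_t\|z_t-\mu_t\|^2\le\log\prod_tF_t-\log Z_T.\tag{10}$$

**Bound on $Z_T$.** Keep only the true pattern. Its probability satisfies $1/w\le e^{2K\Lambda}$, because $\sum_{k\le K}\binom{pT}k\le e^{K\Lambda}$. The space $V=\bigoplus_tV_t$ has dimension $d\le K$. Let $A$ be the running-sum operator restricted to $V$, with singular values $s_1\ge\dots\ge s_d$. Shift $u$ by the true increments and symmetrize under $u\mapsto-u$. With ordinary Lebesgue measure on $V$, this gives
$$Z_T\ge w\,(16\pi)^{-d/2}\int_Ve^{-\|Au\|^2/4}\,du=w\prod_{i\le d}(2s_i)^{-1}.$$

The $k$th singular value of the $T\times T$ running-sum matrix is $\big(2\sin\frac{(2k-1)\pi}{4T+2}\big)^{-1}\le2T/k$. On sequences in the column space of $X$, each occurs at most $p$ times. Restriction to $V$ cannot increase singular values, so $s_i\le2pT/i$. As $K\le pT$,
$$\prod_{i\le d}2s_i\le(4pT)^K/K!\le4^Ke^{K\Lambda}.$$
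Thus $-\log Z_T\le5K\Lambda$. Taking expectations in (10) proves the lemma. ∎

### B.4 Proof of Theorems 4 and 5

Rescale so that $\sigma=1$.

**Upper bounds.** Use the pilot of Lemma 3 and the comparator $b=\beta^*$.

For Theorem 4, write $m=(2J-1)(1+\delta)$ and take $\lambda=1280\Lambda/\delta$. Then $\mathrm E\,Q\le(1+\delta)K$, and Theorem 1 gives both the budget and the risk bound.

For Theorem 5, take $\lambda=\Lambda$. Since $\mathcal S(\beta^*)/N\le K$, we have $\mathrm E\,\Gamma(\beta^*)\le82K\Lambda$. By Theorem 2, the risk is at most
$$2\,\mathrm E\,\mathcal L(\hat\beta)+2\,\mathrm E\,\mathcal L(\beta^*)\le CL^2K\Lambda.$$
The expected size is at most $CsT$. The expected number of edits is at most $C_1(1+\log N/\log L)K$ for an absolute constant $C_1$. For $m\ge m_0=2C_1$, choose the smallest power of two $L\ge\max\{2,N^{2C_1/m}\}$. This meets the budget, and $L\le2N^{2C_1/m}$.

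**Cells.** For the lower bounds, form $s$ groups of $p'=\lfloor p/s\rfloor$ coordinates, acting on disjoint sets of rows. Unused columns are zero. Form $\max\{1,\lfloor K/(2s)\rfloor\}$ consecutive epochs of $\lfloor N\rfloor$ rounds each. A *cell* is one group during one epoch. There are at least $K/4$ cells, and exactly $K$ if $s=K$.

In each cell, the truth is constant, has one nonzero coordinate, and is drawn independently of the other cells. It remains constant after the last epoch. Every such path lies in $\Theta(K,s)$. It therefore suffices to bound the risk averaged over this prior, and the budget also holds for this average. Time is counted from the start of the epoch. We use two constructions.

*Scalar cell.* One row observes the first coordinate, whose value is $\mathcal N(0,1)$. After $t$ rounds, its posterior is Gaussian with variance $1/(t+1)$. The expected loss in the cell is therefore at least $c\log(eN)$. Moreover, for given integers $L\ge2$ and $j\ge0$ with $L^j\le N$, the event
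$$B_j=\{\text{the squared error at time $L^j$ is at least }1/(L^j+1)\}$$
has probability at least $\Pr(|\mathcal N(0,1)|\ge1)\ge1/4$.

*Collinear cell.* Take integers $q\ge2$, $J\ge1$, and $L\ge1$ with $q^J\le p'$ and $L^J\le N$. Index columns by $w=(w_0,\dots,w_{J-1})\in\{1,\dots,q\}^J$, and set
$$X_w=(a_*,\ a_0\mathbf e_{w_0},\ \dots,\ a_{J-1}\mathbf e_{w_{J-1}})\in\mathbb R^{1+Jq},\qquad a_j^2=\frac{\log q}{8L^j}.$$
Here $\mathbf e_k$ is a unit vector of $\mathbb R^q$, and $a_*$ is free. The truth puts coefficient one on a uniformly random $w$.

Only the $j$th set of $q$ rows carries information about $w_j$. Let $P_k$ be the law of the data and the learner's randomness up to time $L^j$ when $w_j=k$. Let $P_0$ be the law with mean zero in these rows of the cell. The likelihood ratio $dP_k/dP_0$ has second moment $e^{L^ja_j^2}=q^{1/8}$ under $P_0$. By Cauchy–Schwarz, any guess $\hat w_j$ is correct with probability at most
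$$\frac1q\sum_k\sqrt{q^{1/8}P_0(\hat w_j=k)}\le q^{-7/16}.$$
Apply this to the guess given by the point $a_j\mathbf e_k$ nearest to the learner's prediction. These points are $a_j\sqrt2$ apart. Hence the event
$$B_j=\{\text{at time $L^j$, the error in the $j$th set of rows has norm at least }a_j/\sqrt2\}$$
has probability at least $1-q^{-7/16}\ge1/4$.

**No budget.** If $p'\ge2$, the collinear cell with $J=L=1$ and $q=p'$ has expected loss at least $(\log p')/64$ in its first round. Since $\Lambda=\log(epN/s)$, the harder of the two constructions gives
$$\mathcal R(m)\ge\mathcal R(\infty)\ge cK\Lambda.\tag{11}$$

For the two remaining bounds, we choose $J$ and put $L=\lfloor N^{1/J}\rfloor$ and $q=\lfloor p'^{1/J}\rfloor$. If $L=1$, then $N^{1/J}<2$ and (11) suffices. We may therefore assume $L\ge2$, so that $L-1\ge N^{1/J}/3$. *Phase* $j$ of a cell consists of the rounds in $(L^j,L^{j+1}]$, for $0\le j<J$.

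**Lower bound in Theorem 4.** Let $\delta=1-m/(2J+1)>0$. Take $C_m$ so large that $Jq^{-7/16}\le\delta/2$. Use collinear cells with
$$G=(L-1)(\log q)/40,\qquad a_*^2=64G.$$
We claim that a cell has loss at least $G$ if it has at most $2J$ edits and all its events $B_j$ occur.

Suppose that its loss is smaller. The first row then forces the sum of the published coefficients in the group to stay within $1/8$ of one in every round. In particular, an edit occurs in round $1$. At most $2J-1$ edits remain, so some phase $j$ contains at most one. A lone edit changes the coefficient sum by its own size, which is thus at most $1/4$. Throughout phase $j$, the error in the $j$th set of rows is then at least $a_j(1/\sqrt2-1/4)\ge a_j/\sqrt5$. The phase costs at least $(L-1)L^ja_j^2/5=G$, a contradiction.

In expectation, at most $mK/(2J+1)=(1-\delta)K$ cells have more than $2J$ edits, and some $B_j$ fails in at most $\delta K/2$ cells. The risk is therefore at least
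$$\delta KG/2\ge c_mKT^{1/J}\log(ep/K).$$

If $m<1$, give each group one unit column with true coefficient $a_*$. In expectation, at least $(1-m)K$ groups are never edited. The risk is at least $(1-m)Ka_*^2$, and $a_*$ is arbitrary.

**Lower bound in Theorem 5.** Take $J=\lceil32m\rceil$. If $B_j$ occurs and the cell has no edit in phase $j$, that phase costs at least $G$. Here $G=(L-1)/2$ for scalar cells, and $G=(L-1)(\log q)/16$ for collinear cells, which are available if $q\ge2$. Thus
$$\mathbf 1_{B_j}\le(\text{edits in phase }j)+(\text{loss in phase }j)/G.$$
Summing over phases and cells and taking expectations gives $JK/16\le mK+\text{risk}/G$. The risk is therefore at least $GJK/32$.

Since $q\ge p'^{1/J}/2$, the harder construction gives
$$\mathcal R(m)\ge cKN^{1/J}(J+\log p').$$
Finally, $JN^{1/(2J)}\ge J+\frac12\log N$. Hence $\mathcal R(m)\ge cK\Lambda N^{1/(2J)}$, and $2J\le66m$. ∎

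### B.5 Proof of Theorem 6

Put $\Lambda'=\log(2pTR)$ and $n_0=\lceil N\rceil\le T$.

**The pilot.** Round every true coefficient toward zero to a multiple of $1/(pT)$. This creates no new changes and moves each prediction by at most $1/T$. There are at most $e^{CK\Lambda'}$ such rounded paths, and we use their clipped predictions as experts.

For squared loss on $[-1,1]$, the exponentially weighted average with learning rate $1/8$ has regret at most eight times the logarithm of the number of experts [19, Chapter 3]. Its prediction function $z_t:\mathbb R^p\to[-1,1]$ depends only on earlier rounds, and so
$$\mathrm E\sum_t\int\big(z_t(x)-x^\top\beta_t^*\big)^2\,dP(x)\le CK\Lambda'.\tag{12}$$

**The learner.** Run Wavelet Transfer on the functions $z_t$, with $L=2$ and $\lambda=C_2\Lambda'$ for a large absolute constant $C_2$. Let $\hat P$ be the empirical distribution of the unlabeled sample. For $d=d_{ji}(z)$, replace (2) by
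$$\hat v_{ji}\in\operatorname*{argmin}_v\big\{h_j\hat P\ell_v+\tau_j\|v\|_0\big\},\qquad\ell_v(x)=\min\{(d(x)-x^\top v)^2,1\}.$$
The function $d$ is independent of $\hat P$, and we condition on it.

**Uniform deviations.** We use the relative Vapnik–Chervonenkis inequality [20, Theorem 5.1]. If a class of sets has shatter coefficient $\mathsf S$ on $2n_0$ points, then with probability at least $1-\delta$, all its members satisfy
$$P(B)\le2\hat P(B)+4\log(4\mathsf S/\delta)/n_0.$$

Consider the sets $\{x:|d(x)-x^\top v|>u\}$ with $\|v\|_0=k\ge1$. For a fixed support, their traces on $2n_0$ points are determined by the signs of $4n_0$ affine functions of $(v,u)\in\mathbb R^{k+1}$. Hence $\mathsf S\le(2pn_0)^{Ck}$. Take a union bound over $k$ with failure probabilities $\delta2^{-k}$, and integrate against $2u\,du$ on $[0,1]$. For $v=0$, use the multiplicative Chernoff bound. We obtain a random variable $\zeta\ge0$ with $\mathrm E\zeta\le C$ such that, for all $v$,
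$$P\ell_v\le2\hat P\ell_v+\big(C\|v\|_0\Lambda'+\zeta\big)/n_0.$$

Since $\tau_j\ge\lambda h_j/n_0$, a sufficiently large $C_2$ gives, with $v^*=d_{ji}(\beta^*)$,
$$h_jP\ell_{\hat v_{ji}}+\tau_j\|\hat v_{ji}\|_0\le2\big(h_j\hat P\ell_{v^*}+\tau_j\|v^*\|_0\big)+h_j\zeta/n_0.$$
Let $W$ be the sum of the left sides over $(j,i)$. Apply (7) with the one-row design $x^\top$, integrate over $P$, and use (12). As $T/N\le K$ and $D+1\le C\Lambda'$,
$$\mathrm E\,W\le C\lambda K+C(D+1)T/N\le C\lambda K.$$
The bounds on edits and size now follow from (8).

**The risk.** Fix $x$ and put $e_{ji}=d_{ji}(z)(x)-x^\top\hat v_{ji}$. By (5),
$$\min\{(z_t(x)-x^\top\hat\beta_t)^2,1\}\le\Big(\sum_{j,i}\psi_{ji}(t)e_{ji}\mathbf 1\{|e_{ji}|\le1\}\Big)^2+\sum_{j,i}\mathbf 1\{\psi_{ji}(t)\ne0,\ |e_{ji}|>1\}.$$
Each $\psi_{ji}$ is nonzero in at most $6h_j$ rounds. With (6), the sum over $t$ is therefore at most $C\sum_{j,i}h_j\min\{e_{ji}^2,1\}$, whose integral over $P$ is at most $CW$. Since $|z_t|\le1$,
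$$([x^\top\hat\beta_t]-z_t(x))^2\le4\min\{(z_t(x)-x^\top\hat\beta_t)^2,1\}.$$
Combining this with (12) proves the risk bound, because $x_t$ is independent of $\hat\beta_t$. ∎

### B.6 Proof of Proposition 7

Let $B$ be a $T\times T$ Cauchy matrix, so that all its square submatrices are invertible. Let $X_t$ consist of its first $t$ rows. Take the constant path $\beta_t^*=aB^{-1}g$ with $g\sim\mathcal N(0,I)$, and put $\delta_t=(\hat\beta_t-\hat\beta_{t-1})/a$.

As $a\to\infty$, bounded risk implies
$$X_{t-1}\delta_t=o_P(1),\qquad(B\delta_t)_t=g_t-(B\hat\beta_{t-1})_t/a+o_P(1).$$
Every $t-1$ columns of $X_{t-1}$ are linearly independent. On the event $\|\delta_t\|_0<t$, the first relation therefore forces $\delta_t=o_P(1)$, and the second forces $g_t-(B\hat\beta_{t-1})_t/a=o_P(1)$. But $g_t$ has a bounded density and is independent of $\hat\beta_{t-1}$. Hence $\Pr(\|\delta_t\|_0\ge t)\to1$, and the worst-case expected number of edits is at least $T(T+1)/2$. ∎

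### B.7 Proof of Corollary 8

Every path satisfies $\mathcal M\le2\mathcal S$ and $\mathcal S\le T\mathcal M$. It follows that both $\mathcal M$ and $\mathcal S/N$ are at most $2(\alpha\mathcal S+(1-\alpha)\mathcal M)$. Hence $\mathcal C\le\Gamma\le4\mathcal C$, and we may work with $\Gamma$.

**Upper bound.** Apply Theorem 2 with $L$ of order $(\log N)^{1/4}$.

**Lower bound.** We combine the cube construction of [21] with geometric delays as in [22]. Let $J\ge2$ be the largest integer with $J^J\le N$, and put $a_j^2=\lambda J^{-j-1}$ for $0\le j<J$. Let $X$ have the columns $(a_j\epsilon_j)_{j<J}$, one for each sign vector $\epsilon$.

Draw $\epsilon$ uniformly. Let $(y_t)_j=a_j\epsilon_j$ for $J^j<t\le J^J$, and let it be zero otherwise. The path that puts coefficient one on column $\epsilon$ through time $J^J$, and is zero afterwards, has $\Gamma\le4\lambda$.

At time $J^j$, the learner has not seen $\epsilon_j$. Thus $\epsilon_j(X\hat\beta_{J^j})_j\le0$ with probability at least $1/2$. In that case, during $(J^j,J^{j+1}]$, it either moves by at least $1/2$ in $\rho$ or loses at least $(J-1)J^ja_j^2/4\ge\lambda/8$. Therefore $\mathrm E\,\Gamma(\hat\beta)\ge J\lambda/16$, and $J$ is of order $\log N/\log\log N$.

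**Anchoring at the previous round.** Take $n=p=1$ and $X=1$. Let $g>0$ be the total penalty weight of Transfer Lasso with loss $\frac12(y_t-\beta)^2$.

On the input $y_t=g$, the estimate stays at zero and pays $Tg^2$. The constant path $b_t=g$ pays at most $2\lambda gT/N$.

On the input $y_t=2g(-1)^t$, the estimate is always within $g$ of $y_t$, so it pays at least $\lambda gT$. The zero path pays $4g^2T$.

The product of the two ratios is at least $N/8$, so one of them is at least $\sqrt{N/8}$. ∎
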